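\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}}
\DeclareMathOperator{\dv}{div}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\leq{\leqslant}
\def\geq{\geqslant}

\title{Regular sub-solutions and a Liouville theorem in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A smooth function $F(x,z,q)$ on $\Rm^n\times\Rm\times\Rm^n$ will be called a
\emph{periodic Lagrangian} if it is $1$-periodic in $x_1,\dots,x_n,z$ and satisfies
$$
C^{-1}I\leq F_{qq}\leq CI,\quad |F_{qx}|+|F_{qz}|\leq C(1+|q|),\quad
|F_{xx}|+|F_{xz}|+|F_{zz}|\leq C(1+|q|^2).
$$
We write $F[u]$ for the function $x\mapsto F(x,u(x),\nabla u(x))$. A function
$u\in H^1_{loc}(\Omega)$ is a \emph{minimizer} if $\int (F[u+\phi]-F[u])\geq0$ for
all $\phi\in H^1$ with compact support in $\Omega$. Minimizers of periodic Lagrangians are smooth.
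The \emph{translates} of $u:\Rm^n\to\Rm$ are the functions $u(x+k)-l$, $(k,l)\in\Zm^{n+1}$.
We say that $u$ has \emph{no self-intersection} if the graph of each translate is equal to, or disjoint
from, the graph of $u$. We denote by $\mathcal M_\alpha$ the set of minimizers on $\Rm^n$
with no self-intersection such that $u-\alpha\cdot x$ is bounded.
The vector $\alpha$ is \emph{non-resonant} if $\alpha_1,\dots,\alpha_n,1$ are rationally independent.

A \emph{regular sub-solution} is a pair of Lipschitz, $\Zm^{n+1}$-periodic maps
$P(x,z)\in\Rm^n$, $h(x,z)\in\Rm$ such that
$$
\dv_xP=\partial_zh\quad\text{and}\quad E(x,z,q):=F(x,z,q)-P(x,z)\cdot q-h(x,z)\geq0.
$$
For $n=1$ this says that $(h,P)$ is the differential of a $C^{1,1}$ sub-solution of the
Hamilton-Jacobi equation. The identity
$P(x,u)\cdot\nabla u+h(x,u)=h(x,0)+\dv\int_0^{u(x)}P(x,z)\,dz$
shows that $E$ and $F$ have the same minimizers. In particular a function $u$ which is
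\emph{calibrated}, meaning that $E[u]=0$, is a minimizer.
The extension of Aubry-Mather theory to several independent variables rests on two theorems.

\begin{thm}[Moser, \cite{M86}]\label{moser}
Each set $\mathcal M_\alpha$ is non-empty. For $u\in\mathcal M_\alpha$, the oscillation of
$u-\alpha\cdot x$ and the $C^k$ norm of $\nabla u$ are bounded in terms of $F$, $k$ and an upper
bound for $|\alpha|$.
\end{thm}

\begin{thm}[Bangert, \cite{Ba87} and {\cite[Section 8]{Ba89}}]\label{bangert}
Let $\alpha$ be non-resonant. Distinct elements of $\mathcal M_\alpha$ have disjoint graphs,
and each minimizer $u$ on $\Rm^n$ with $u-\alpha\cdot x$ bounded belongs to $\mathcal M_\alpha$.
\end{thm}

Both statements concern minimizers which are already known to stay near a plane. For $n=1$
all minimizers on the line do. We prove that, for $n=2$, linear growth is enough.

\begin{thm}\label{main}
Let $F$ be a periodic Lagrangian with $n=2$, and let $u$ be a minimizer on $\Rm^2$ such that
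$|u(x)|\leq C(1+|x|)$. There is a vector $\alpha\in\Rm^2$ with the following properties.
\begin{itemize}
\item Flatness: $|u(a)-u(b)-\alpha\cdot(a-b)|\leq K$ for all $a$ and $b$, where $K$ depends only on $F$
and on an upper bound for $|\alpha|$.
\item Order: if $\alpha$ is non-resonant, then $u$ has no self-intersection.
\item Calibration: if $\alpha$ is non-resonant, then $u$ is calibrated by a regular sub-solution.
\end{itemize}
\end{thm}

Harmonic polynomials show that a growth condition is needed. For resonant $\alpha$ we obtain
flatness only, and we do not decide whether self-intersections can occur.

The difficulty comes from the dependence of $F$ on $z$. Seen from far away, $u$ minimizes an averaged
Lagrangian $\beta(q)$. This function is strictly convex, but it may have corners at a dense set of
slopes, so that elliptic theory does not apply to it. We therefore have to study minimizers under strict
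convexity alone. The outcome is of independent interest.

\begin{thm}\label{convex}
Let $\beta:\Rm^2\to\Rm$ be strictly convex. Let $v$ be a locally Lipschitz function on an open set
$\Omega\subset\Rm^2$ which minimizes $\int\beta(\nabla v)$ under compactly supported Lipschitz
perturbations. Then $v$ is $C^1$. If $\Omega=\Rm^2$ and $v$ is Lipschitz, then $v$ is affine.
\end{thm}

The two theorems are proved together, in three steps. A count of zeros shows that the scaling limits of a
minimizer of $\beta$ are cones. Passing to a concave envelope shows that these cones are planes. Finally,
a surgery guided by a regular sub-solution carries flatness from one scale to all the smaller ones.

\subsection*{Notes}

Our starting point is Bernard's note \cite{B}. There, an envelope is shown to keep a one-sided bound while
it gains the opposite one, and this is related to the $C^{1,1}$ sub-solutions of \cite{ENS}.
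We use both ideas, though none of the statements of \cite{B}. In Lemma \ref{linear}, the concave envelope
keeps minimality under downward variations and gains it under upward ones. Lemma \ref{sub} is
a counterpart of \cite{ENS} with several independent variables and one unknown function.
No Lax-Oleinik semi-group is available in that setting, and we use instead the regularization by an
additional variable introduced by Moser \cite{M89}. Aubry sets for these problems were studied by Bessi
\cite{Be}. The strict convexity of the averaged Lagrangian is due to Senn \cite{Se}; we include a short proof.

The question of which minimizers have no self-intersection is raised in \cite[Section 8]{Ba89}.
When $F$ does not depend on $z$, the Liouville theorem holds in all dimensions, by Moser and Struwe
\cite{MS} and, in the linear case, by Avellaneda and Lin \cite{AL}.

De Silva and Savin \cite{DS} asked whether Lipschitz minimizers of a strictly convex integrand are $C^1$.
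They proved it in the plane under a restriction on the set where the integrand degenerates; see also the
survey \cite{Mo2}. Mooney \cite{Mo1} gave a counterexample in dimension four. Lacombe and Lamy
\cite{LL} showed that the planar statement fails for strictly monotone equations which are not variational.
For such equations, Lamy and Tione \cite{LT} obtained partial regularity and a localization of the gradient
akin to the translation invariant case of Lemma \ref{flat}. We know of no earlier proof of Theorem \ref{convex}.
The study of planar equations through the orientation preserving maps $\Psi-A$ used below goes
back at least to \v Sver\'ak \cite{Sv}, and the first step of Lemma \ref{flat} is related to a topological
argument of Savin \cite{Sa}.

\section{Sub-solutions, averaging and cones}

We begin with the construction of regular sub-solutions. It works in any dimension.

\begin{lem}\label{sub}
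Let $F$ be a periodic Lagrangian and $p\in\Rm^n$. There exist a regular sub-solution $(P,h)$, and Lipschitz
periodic maps $\psi(x,z)\in\Rm^n$ and $\omega(x,z)\geq0$, such that
\begin{equation}\label{excess}
C^{-1}\big(|q-\psi|^2+\omega^2\big)\leq E(x,z,q)\leq C\big(|q-\psi|^2+\omega^2\big).
\end{equation}
Moreover there is a calibrated function $u_p$ on $\Rm^n$ such that $u_p-p\cdot x$ has oscillation at most $K_0$.
The constant $K_0$ and the $W^{1,\infty}$ norms of $P,h,\psi,\omega$ are bounded when $p$ is bounded.
\end{lem}

\begin{proof}
Add a variable $s\in\Rm$, and consider the periodic Lagrangian $F(x,z,q)+q_s^2/2$ in dimension $n+1$.
Choose a non-resonant vector $(p',\epsilon)$ close to $(p,0)$, with $\epsilon>0$, and a minimizer
$\tau(x,s)$ in the corresponding set $\mathcal M_{(p',\epsilon)}$. All the functions $\tau(x,s+t)$, $t\in\Rm$,
belong to this set. They are ordered by Theorem \ref{bangert}, and $\epsilon>0$, so that $\tau_s\geq0$ and
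$\tau_s\not\equiv0$. The function $\tau_s$ solves the linearized Euler-Lagrange equation, which is uniformly
elliptic. By Theorem \ref{moser}, the coefficients of this equation are bounded with their derivatives,
independently of $(p',\epsilon)$. The Harnack inequality and the interior gradient estimate give
\begin{equation}\label{harnack}
\tau_s>0,\qquad|\nabla_{x,s}\tau_s|\leq C\tau_s .
\end{equation}
Thus $s\mapsto\tau(x,s)$ is a diffeomorphism of $\Rm$, and we can define $\psi$ and $\omega$ by
$$
\psi(x,\tau(x,s))=\nabla_x\tau(x,s),\qquad\omega(x,\tau(x,s))=\tau_s(x,s).
$$
A translate $\tau(x+k,s)-l$ agrees at one point with some $\tau(x,s+t)$, hence everywhere. So $\psi$ and
$\omega$ are periodic. Their $z$-derivatives are $\nabla_x\tau_s/\tau_s$ and $\tau_{ss}/\tau_s$, which
are bounded by \eqref{harnack}. Their $x$-derivatives are then bounded by the chain rule and Theorem \ref{moser}. Set
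$$
P=F_q(x,z,\psi),\qquad h=F(x,z,\psi)-P\cdot\psi-\omega^2/2 .
$$
The Euler-Lagrange equation of $\tau$ reads $\dv_xP+P_z\cdot\psi+\omega\omega_z=F_z(x,z,\psi)$, which is
the relation $\dv_xP=\partial_zh$. We also have
$$
E=F(x,z,q)-F(x,z,\psi)-F_q(x,z,\psi)\cdot(q-\psi)+\omega^2/2,
$$
and \eqref{excess} follows.

Since $\tau(0,s)-\epsilon s$ is bounded, there is $s_0$ with $\tau_s(0,s_0)\leq2\epsilon$. By \eqref{harnack},
$\tau_s(x,s_0)\leq2\epsilon e^{C|x|}$. Subtracting an integer, we assume that $\tau(0,s_0)\in[0,1]$.
We now let $(p',\epsilon)$ tend to $(p,0)$ along a sequence for which $\psi$, $\omega$ and $\tau(\cdot,s_0)$
converge locally uniformly. The relations above pass to the limit. The limit $u_p$ of $\tau(\cdot,s_0)$
satisfies $\nabla u_p=\psi(x,u_p)$ and $\omega(x,u_p)=0$, so it is calibrated. The bound on the
oscillation comes from Theorem \ref{moser}.
\end{proof}

From now on $n=2$, and $B_R$ is the disc of radius $R$ centered at the origin. Periodic Lagrangians satisfy
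\begin{equation}\tag{G}\label{G}
C^{-1}|q|^2-C\leq F\leq C(1+|q|^2).
\end{equation}
We call $F$ \emph{admissible} if it is either a periodic Lagrangian, or a strictly convex function of $q$
alone which satisfies \eqref{G}. In the second case we replace Lemma \ref{sub} by the explicit choice
$$
P\in\partial F(p),\qquad h=F(p)-P\cdot p,\qquad\psi=p,\qquad u_p=p\cdot x,\qquad K_0=0.
$$
In both cases, $E(x,z,q)$ can vanish only if $q=\psi(x,z)$.

The next lemma gathers known facts. The estimate is the Caccioppoli inequality combined with the higher
integrability of \cite{GG}. The rest is the homogenization theorem of \cite{E}, see also
\cite[Chapter 15]{BD}, together with its usual consequence for minimizers, obtained by comparing $v_j$
with a recovery sequence which has the same boundary values.

\begin{lem}\label{hom}
Let $F$ be admissible. There is $r>2$ such that each minimizer $u$ on $B_{2R}$ satisfies
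$$
\Big(R^{-2}\int_{B_R}|\nabla u|^r\Big)^{1/r}\leq C\big(1+R^{-1}\sup_{B_{2R}}|u|\big).
$$
There is also a convex function $\beta(q)$ satisfying \eqref{G}, equal to $F$ if $F$ depends only on $q$,
with the following property. Let $R_j\to\infty$, and let $u_j$ be minimizers on $R_j\Omega$ such that
$v_j(x)=u_j(R_jx)/R_j$ is locally bounded on $\Omega$, uniformly in $j$. Then, along a subsequence, $v_j$ converges
locally uniformly and weakly in $W^{1,r}_{loc}$ to a minimizer $v$ of $\beta$, and $F[u_j](R_jx)$
converges weakly in $L^1_{loc}$ to $\beta(\nabla v)$.
\end{lem}

\begin{lem}\label{mean}
Let $(P,h)$ be a regular sub-solution, with mean value $(\bar P,\bar h)$ on the torus. In the situation of
Lemma \ref{hom}, $E[u_j](R_jx)$ converges weakly in $L^1_{loc}$ to $\beta(\nabla v)-\bar P\cdot\nabla v-\bar h$.
If $(P,h)$ is the sub-solution associated with $p$, then $\beta(q)\geq\bar P\cdot q+\bar h$, with equality
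exactly at $q=p$. In particular, $\beta$ is strictly convex.
\end{lem}

\begin{proof}
Only periodic Lagrangians need an argument. The Fej\'er means of $(P,h)$ converge uniformly and satisfy
$\dv_xP=\partial_zh$. It is thus enough to show that a non-constant Fourier mode
$(P_0,h_0)e^{2\pi i(k\cdot x+lz)}$, where $k\cdot P_0=lh_0$, does not contribute to the limit.
If $l\neq0$, then $(P_0\cdot\nabla u_j+h_0)e^{2\pi i(k\cdot x+lu_j)}$ is the divergence of the bounded field
$P_0e^{2\pi i(k\cdot x+lu_j)}/(2\pi il)$. After rescaling, it tends to zero as a distribution. If $l=0$, the rescaled
expression is $\dv(v_jP_0e^{2\pi iR_jk\cdot x})+h_0e^{2\pi iR_jk\cdot x}$, which tends to zero as well.
These expressions are bounded in $L^2_{loc}$, and the first claim follows.

Let $E$ be associated with $p$. Applying the first claim to the minimizer $u_q$, we see that
$\beta(q)-\bar P\cdot q-\bar h$ is the limit of the averages of $E[u_q]$ on large discs. It is
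non-negative, and it vanishes for $q=p$. Suppose that it vanishes for some $q$. Then there are lattice points
$k_i$ such that the integral of $E[u_q]$ on $k_i+B_i$ tends to zero. A subsequence of suitable
translates of $u_q$ converges in $C^1_{loc}$ to a function $u'$ with $E[u']=0$ and $u'-q\cdot x$ bounded.
Both $u'$ and $u_p$ solve $\nabla u=\psi(x,u)$. Since $\psi$ is Lipschitz, their graphs are equal or disjoint,
and this forces $q=p$.
\end{proof}

In the rest of this section, $\beta$ is any strictly convex function satisfying \eqref{G}. We call
\emph{flux} of a function $v$ a divergence free vector field $\sigma$ such that $\sigma\in\partial\beta(\nabla v)$
almost everywhere. Note that $|\sigma|\leq C(1+|\nabla v|)$. A function which has a flux is a minimizer.
Conversely, each minimizer has a flux. Indeed, on a relatively compact subdomain, the continuous convex
functional $\Phi\mapsto\int\beta(\nabla v+\Phi)$ on $L^2$ is minimal at $0$ along the subspace $\nabla H^1_0$.
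It therefore has a subgradient orthogonal to that subspace, and we take a weak limit along an exhaustion.

\begin{lem}\label{cone}
Let $\Omega$ be the plane or a disc centered at $0$, and let $v$ be a minimizer of $\beta$ on $\Omega$ with
$v(0)=0$. Assume that, for some $r>2$, the averages of $|\nabla v|^r$ on the discs $B_R\subset\Omega$ are bounded.
Let $R_j\to0$, or $R_j\to\infty$ if $\Omega=\Rm^2$. Then a subsequence of $v(R_jx)/R_j$ converges locally uniformly
to a minimizer on $\Rm^2$ which is positively homogeneous of degree one.
\end{lem}

\begin{proof}
Write $(\xi_1,\xi_2)^\perp=(-\xi_2,\xi_1)$. Let $\sigma$ be a flux of $v$, let $w$ be defined by
$\nabla w=\sigma^\perp$ and $w(0)=0$, and set $\Psi=(v,w)$. Each $\xi\in\Rm^2$ belongs to $\partial\beta(p)$ for
exactly one point $p=p(\xi)$, which depends continuously on $\xi$. We introduce the linear maps
$A_\xi x=(p(\xi)\cdot x,\ \xi^\perp\cdot x)$. Almost everywhere,
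\begin{equation}\label{det}
\det(D\Psi-A_\xi)=(\nabla v-p(\xi))\cdot(\sigma-\xi)\geq0,\quad\text{with equality only if }\nabla v=p(\xi).
\end{equation}
By the integral formula for the degree, which holds for maps in $W^{1,r}$, the degree of $\Psi-A_\xi$ on a
relatively compact open subset of $\Omega$ is non-negative whenever it is defined.

Along a subsequence, the maps $\Psi_j(x)=\Psi(R_jx)/R_j$ converge locally uniformly and weakly in $W^{1,r}_{loc}$ to
a map $\Psi_\infty=(v_\infty,w_\infty)$, with $\nabla w_\infty=\sigma_\infty^\perp$. Jacobians are weakly continuous,
so the inequality in \eqref{det} holds for $\Psi_\infty$ and all $\xi$. Since $\partial\beta$ is maximal
monotone, $\sigma_\infty$ is a flux of $v_\infty$. Hence $v_\infty$ is a minimizer, and \eqref{det} holds in full for $\Psi_\infty$.

It remains to prove that $\nabla v_\infty(x)\cdot x=v_\infty(x)$ almost everywhere. Otherwise, this fails at a
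point $x_0\neq0$ where $\Psi_\infty$ is differentiable and $\sigma_\infty\in\partial\beta(\nabla v_\infty)$.
There exists $\xi_0$ such that
$$
A_{\xi_0}x_0=\Psi_\infty(x_0).
$$
To see this, minimize $\beta(p)-\lambda\,p\cdot x_0^\perp$ on the line $p\cdot x_0=v_\infty(x_0)$. At the
minimum there is $\xi_0\in\partial\beta(p)$ with $\xi_0\cdot x_0^\perp=\lambda|x_0|^2$, and $\lambda$ is at our disposal.
We have $p(\xi_0)\neq\nabla v_\infty(x_0)$, so $x_0$ is a zero of $\Psi_\infty-A_{\xi_0}$ with positive Jacobian.
This map has degree one on a small disc $D$ around $x_0$, with $0\notin\bar D$. The degree is stable, so there are
a disc $O$ around $\xi_0$ and a number $\rho_0>0$ such that, for large $j$,
$$
\deg(\Psi-A_\xi,\ R_jD,\ \zeta)=1\qquad\text{for all }\xi\in O\text{ and }|\zeta|\leq\rho_0R_j .
$$

Fix an integer $N$, and choose $N$ large indices $j$ for which the discs $R_j\bar D$ are disjoint. By Fubini's theorem,
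there is a radius $R$ with the following properties: $B_R$ contains these discs, $\bar B_R\subset\Omega$, the map $\Psi$ is absolutely
continuous on $\partial B_R$, and
$$
\int_0^{2\pi}|\nabla w(Re_\theta)|\,d\theta\leq C,\qquad e_\theta=(\cos\theta,\sin\theta),
$$
with $C$ independent of $N$. Choose $\rho>0$ smaller than the $N$ numbers $\rho_0R_j/2$. For each $\xi\in O$, the
rectifiable curve $(\Psi-A_\xi)(Re_\theta)$ turns at least $N$ times around almost every point of
$(-\rho,\rho)^2$. Its second coordinate
$$
k_\xi(\theta)=w(Re_\theta)-R\,\xi^\perp\cdot e_\theta
$$
thus takes almost every value of $(-\rho,\rho)$ at least $N$ times. The Banach indicatrix formula gives
$$
2\rho N\leq\int_{\{|k_\xi|<\rho\}}|k_\xi'(\theta)|\,d\theta .
$$
We integrate this inequality over $\xi\in O$. We have $|k_\xi'|\leq R(|\nabla w|+|\xi|)$, and, for fixed $\theta$,
the condition $|k_\xi(\theta)|<\rho$ confines $\xi$ to a strip of width $2\rho/R$. Therefore
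$$
N\,|O|\leq\operatorname{diam}(O)\int_0^{2\pi}\big(|\nabla w(Re_\theta)|+\sup_O|\xi|\big)\,d\theta .
$$
The right hand side is bounded independently of $N$, which is a contradiction.
\end{proof}

\begin{lem}\label{linear}
A continuous minimizer $v$ of $\beta$ on $\Rm^2$ which is positively homogeneous of degree one is linear.
\end{lem}

\begin{proof}
If $v$ is not linear, it fails to be affine on some line which avoids the origin. After a rotation, and possibly after
replacing $v$ by $-v$ and $\beta(q)$ by $\beta(-q)$, we can assume that $t\mapsto v(t,1)$ rises above
its chord on some compact interval $I$. Let $g$ be the concave envelope of this function on $I$. It is not affine. Set
$$
\hat v(x)=x_2\,g(x_1/x_2)\quad\text{on the sector}\quad S=\{x_2>0,\ x_1/x_2\in\operatorname{int}I\}.
$$
The function $\hat v$ is concave, and $\hat v\geq v$. The set $\{\hat v>v\}$ is a union of disjoint open sectors $S_i$.
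On each of them $\hat v$ is linear, and $\hat v=v$ on $\partial S_i$.

\emph{The envelope is a minimizer on $S$.} Let $\phi\geq0$ be Lipschitz with compact support in $S$. If $\beta$ and $\hat v$ were
smooth, we would have $\dv\nabla\beta(\nabla\hat v)\leq0$ by concavity, hence
$$
\int\beta(\nabla\hat v+\nabla\phi)-\beta(\nabla\hat v)\geq0.
$$
Mollifying both functions proves this inequality in general. For the downward variation, set $f=\hat v-\phi$ and
$f^+=\max(f,v)$, $f^-=\min(f,v)$. Almost everywhere,
$$
\beta(\nabla f)-\beta(\nabla\hat v)=\big(\beta(\nabla f^+)-\beta(\nabla\hat v)\big)+\big(\beta(\nabla f^-)-\beta(\nabla v)\big).
$$
The second term has a non-negative integral because $v$ is a minimizer. The function $\hat v-f^+$ has compact
support and vanishes outside the sectors $S_i$. The first term thus vanishes almost everywhere outside these sectors,
and its integral on each of them is non-negative by Jensen's inequality. Splitting a general perturbation into its positive
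and negative parts, we conclude that $\hat v$ is a minimizer.

\emph{Its flux.} Let $\sigma$ be a flux of $\hat v$. We replace it by a weak limit of
$T^{-1}\int_0^T\sigma(e^sx)\,ds$ as $T\to\infty$. This is still a flux, and it depends only on $t=x_1/x_2$.
The equation $\dv\sigma=0$ says that $k(t):=\sigma_1(t)-t\sigma_2(t)$ satisfies $k'=-\sigma_2$. In particular $k$ is locally Lipschitz.
To a vector $\xi$ we associate the affine function $L_\xi(s)=\xi_1-s\xi_2$. Then $L_{\sigma(t)}$ is the tangent line to $k$ at $t$.
The gradient of $\hat v$ is $p(t)=(g',g-tg')$, so that $dp=(1,-t)\,dg'$ and
\begin{equation}\label{pair}
\xi\cdot(p(t')-p(t))=\int_t^{t'}L_\xi\,dg'.
\end{equation}
Here $dg'$ is a non-positive measure. We call $t$ good if $g$ and $k$ are differentiable at $t$, the vector $\sigma(t)$ is
given by the formulas above, and $\sigma(t)\in\partial\beta(p(t))$. Almost every $t$ is good. For good points $t<t'$ in a
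compact subinterval, $L_{\sigma(t)}$ and $L_{\sigma(t')}$ differ from $k$ by $O(t'-t)$ on $[t,t']$.

Let $t$ and $t'$ tend to a point $t_0$ from both sides. By \eqref{pair}, the product
$(\sigma(t')-\sigma(t))\cdot(p(t')-p(t))$ tends to zero. By strict convexity, the two one-sided limits
of $p$ at $t_0$ are equal. Thus $p$ and $g'$ are continuous. Next, convexity and \eqref{pair} give
$$
\int_t^{t'}L_{\sigma(t)}\,dg'\leq\beta(p(t'))-\beta(p(t))\leq\int_t^{t'}L_{\sigma(t')}\,dg'
$$
at good points. Summing over fine partitions and using continuity, we get for all $t$ and $t'$
\begin{equation}\label{noether}
\beta(p(t'))-\beta(p(t))=\int_t^{t'}k\,dg'.
\end{equation}

\emph{The contradiction.} The function $g'$ is continuous, non-increasing and not constant. We can thus find $a<b$ in
$\operatorname{int}I$ such that $g'(a)>g'(t)>g'(b)$ for $a<t<b$. The difference between $k$ and its chord on $[a,b]$ has
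a global extremum at some $t_*\in(a,b)$. Let $L$ be the affine function parallel to the chord with $L(t_*)=k(t_*)$,
so that $k-L$ does not change sign on $[a,b]$. Each neighborhood of $t_*$ contains good points with $k'\geq L'$ and good
points with $k'\leq L'$. Taking limits and a convex combination, we find $\xi\in\partial\beta(p(t_*))$ with $L_\xi=L$.
By \eqref{pair}, \eqref{noether} and strict convexity,
$$
\int_{t_*}^t(k-L)\,dg'=\beta(p(t))-\beta(p(t_*))-\xi\cdot(p(t)-p(t_*))>0
$$
both for $t=a$ and for $t=b$. This is impossible, because $(k-L)\,dg'$ has a constant sign and the two integrals have opposite orientations.
\end{proof}

\section{Proofs of the theorems}

Both proofs use Lemma \ref{flat}, which is stated and proved at the end of the section.

\medskip\noindent\textsc{Proof of Theorem \ref{main}.}
Let $\mathcal V$ be the set of locally uniform limits of $u(R_jx)/R_j$, $R_j\to\infty$. This set is closed, and
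invariant under the rescalings $v\mapsto v(R\,\cdot)/R$. By Lemmas \ref{hom} and \ref{mean}, it contains a minimizer $v$ of
the strictly convex function $\beta$. We have $|v(x)|\leq C|x|$, so the estimate of Lemma \ref{hom}, applied to $\beta$, shows that $v$ satisfies the
assumptions of Lemma \ref{cone}. By Lemmas \ref{cone} and \ref{linear}, $\mathcal V$ contains a linear function $\alpha\cdot x$.
For each $\delta\in(0,1]$, Lemma \ref{flat} then applies to $u$ with arbitrarily large radii. It gives
$$
|u(a)-u(b)-\alpha\cdot(a-b)|\leq\delta|a-b|+K
$$
for all $a$ and $b$. Flatness follows as $\delta\to0$.

Assume now that $\alpha$ is non-resonant. Then $u\in\mathcal M_\alpha$ by Theorem \ref{bangert}. Let $E$ and $u_\alpha$
be given by Lemma \ref{sub} with $p=\alpha$. The translates of $u_\alpha$ all solve $\nabla u=\psi(x,u)$, so they belong to
$\mathcal M_\alpha$. Each of them is therefore below $u$ or above $u$. Let $u^-$ be the supremum of those below,
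and $u^+$ the infimum of those above. Both functions are calibrated, and we are done if they are equal.
Otherwise, the region between their graphs is a component of the complement of the closed
$\Zm^3$-invariant set generated by the graph of $u_\alpha$. No non-zero element of $\Zm^3$ preserves this region,
since $\alpha$ is non-resonant. So it projects injectively to the torus, and its volume is at most one.

It follows that $g=u-u^-$ is integrable. It is also bounded and non-negative, with a Lipschitz gradient, hence
$|\nabla g|^2\leq Cg$. Let $\chi=\min(1,(|x|-R)_+)$. We compare $u$ with $u^-+\chi g$. Since $\psi$ and $\omega$ are
Lipschitz and $u^-$ is calibrated, \eqref{excess} gives
$$
\int_{B_R}E[u]\leq\int_{B_{R+1}}E[u^-+\chi g]\leq C\int_{|x|\geq R}g .
$$
Letting $R\to\infty$, we obtain $E[u]=0$. \qed

\medskip\noindent\textsc{Proof of Theorem \ref{convex}.}
We work on a disc, or on the plane, where $v$ is $L$-Lipschitz. We can then assume that $\beta$ satisfies \eqref{G}.
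Indeed, extend the restriction of $\beta$ to $\{|q|\leq L+1\}$ to a convex Lipschitz function on $\Rm^2$, and add
$(|q|^2-(L+1)^2)_+$. The new integrand is strictly convex. The function $v$ minimizes it under perturbations with
small gradient, hence under all perturbations by convexity and density.

Fix a point $x_0$. By Lemmas \ref{cone} and \ref{linear}, there are $R_j\to0$ such that
$v_j(x)=(v(x_0+R_jx)-v(x_0))/R_j$ converges to a linear function $\alpha\cdot x$. Given $\delta\in(0,1]$, let $\eta$ be as in
Lemma \ref{flat}, and choose $j$ such that $|v_j-\alpha\cdot x|\leq\eta$ on $B_2$. We apply Lemma \ref{flat} to the
minimizers $Rv_j(x/R)$ and let $R\to\infty$. The constant $K$ disappears in the limit, and $v_j-\alpha\cdot x$ is
$\delta$-Lipschitz on $B_{1/8}$. So, for each $\delta$, the function $v-\alpha\cdot x$ is $\delta$-Lipschitz near $x_0$.
This means that $v$ is strictly differentiable at $x_0$. As $x_0$ is arbitrary, $v$ is $C^1$.

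If $v$ is Lipschitz on $\Rm^2$, the same argument with $R_j\to\infty$ shows that $v-\alpha\cdot x$ is $\delta$-Lipschitz
on the whole plane for each $\delta$. Hence $v$ is affine. \qed

\medskip
Here is the remaining lemma. In its statement, $K=2K_0+4$, where $K_0$ bounds the oscillation of $u_p-p\cdot x$ for $|p|\leq|\alpha|+1$.

\begin{lem}\label{flat}
Let $F$ be admissible, $\alpha\in\Rm^2$ and $\delta\in(0,1]$. There exists $\eta>0$ with the following property.
If $R\geq1/\eta$, and if $u$ is a locally Lipschitz minimizer on $B_{2R}$ with $|u-\alpha\cdot x|\leq\eta R$, then
$$
|u(a)-u(b)-\alpha\cdot(a-b)|\leq\delta|a-b|+K\qquad\text{for all }a,b\in B_{R/8}.
$$
\end{lem}

\begin{proof}
Consider a sequence of counterexamples with $\eta\to0$. We omit the index, and the notation $o(R)$ refers to this sequence.
We name the two points so that $u(a)-u(b)-\alpha\cdot(a-b)>\delta|a-b|+K$. Let $m=(a+b)/2$, and let $D$ be the closed disc
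of center $m$ and radius $R$. For each unit vector $\nu$, set
$$
\ell_\nu(x)=\frac{u(a)+u(b)}2+(\alpha-\delta\nu)\cdot(x-m),\qquad f_\nu=u-\ell_\nu .
$$
Then
\begin{equation}\label{fnu}
f_\nu(a)=-f_\nu(b)>K_0+2,\qquad|f_\nu-\delta\,\nu\cdot(x-m)|\leq2\eta R\ \text{ on }D.
\end{equation}

\emph{Step 1: a thin component.} We claim that, for some $\nu$, either $a$ cannot be joined to $m+R\nu$ in
$D\cap\{f_\nu>0\}$, or $b$ cannot be joined to $m-R\nu$ in $D\cap\{f_\nu<0\}$.

Suppose that such paths $\gamma^+$ and $\gamma^-$ exist for each $\nu$. Starting from a fixed argument of $a-b$, follow
the argument of $\gamma^+(t)-\gamma^-(t)$ continuously. Its final value $\vartheta(\nu)$ is an argument of $\nu$.
This value does not depend on the paths. Indeed, two choices form two disjoint loops $\Gamma^\pm$ in $D$. Both loops meet
$\partial D$, so each lies in the unbounded component of the complement of the other. The map
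$(t,t')\mapsto\Gamma^+(t)-\Gamma^-(t')$ thus has winding number zero in each variable, hence also along the diagonal.
Moreover, paths for $\nu$ can be used for nearby vectors, after a short extension along $\partial D$. So $\vartheta$ is a continuous
argument on the unit circle, which is absurd.

Reversing the sign of $z$ if necessary, we assume that the first alternative holds along a subsequence. We fix the corresponding
$\nu$, set $p=\alpha-\delta\nu$, and use orthonormal coordinates $(s,y)$ centered at $m$, with $s=\nu\cdot(x-m)$.
By \eqref{fnu}, $f_\nu$ is positive on the convex set $D\cap\{s>2\eta R/\delta\}$ and negative on
$D\cap\{s<-2\eta R/\delta\}$. The component of $a$ in $D\cap\{f_\nu>0\}$ therefore lies in the strip $|s|\leq2\eta R/\delta$.

Let $E$ and $u_p$ be associated with $p$. Adding an integer to $u_p$, we arrange that $\ell_\nu\leq u_p\leq\ell_\nu+K_0+1$.
The function $g=u-u_p$ satisfies
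$$
g\leq f_\nu,\qquad g(a)>1,\qquad g=\delta s+o(R)\ \text{ on }D.
$$
The component $U$ of $a$ in $D\cap\{g>0\}$ is contained in the same strip, of width $o(R)$.

The component $V$ of $a$ in $D\cap\{g>1\}$ meets $\partial D$. Otherwise we could replace $u$ by the calibrated function
$u_p+1$ on $V$, and minimality would give $E[u]=0$ on $V$. Then $\nabla u=\psi(x,u)$ and $|\nabla g|\leq C(g-1)$ on $V$,
which is incompatible with $g=1$ on $\partial V$.

\emph{Step 2: averages.} We pass to a subsequence along which $m/R$, the axes $(s,y)$ and the sub-solutions $(P,h)$ converge, the
last ones uniformly. By Lemma \ref{mean}, the limit of $q\mapsto\bar P\cdot q+\bar h$ supports $\beta$ at a point at distance
$\delta$ from $\alpha$. By strict convexity, the number
$$
\kappa=\tfrac12\lim\big(\beta(\alpha)-\bar P\cdot\alpha-\bar h\big)
$$
is positive. Fix $\epsilon\in(0,1/4)$, and consider the rectangles
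$$
Q=\Big\{|s|\leq\epsilon R,\ \frac R4\leq y\leq\frac R2\Big\},\qquad
Q'=\Big\{\frac{\epsilon R}3\leq s\leq\frac{2\epsilon R}3,\ \frac R3\leq y\leq\frac{5R}{12}\Big\}.
$$
Far enough in the sequence, and for either orientation of the $y$-axis, Lemmas \ref{hom} and \ref{mean} and the bound \eqref{G} give
\begin{equation}\label{aver}
\int_{Q'}E[u]\geq\frac{\kappa\epsilon R^2}{36},\qquad\int_Q(1+|\nabla u|^2)\leq C\epsilon R^2.
\end{equation}
From here on, $C$ does not depend on $\epsilon$. On $Q'$, the integer part of $g$ lies between $\delta\epsilon R/4$ and
$3\delta\epsilon R/4$. Also, $E[u]=0$ almost everywhere on the set where $g$ is an integer. So there is an integer $N$ in this range such that
\begin{equation}\label{gain}
\int_{Q'\cap\{N<g<N+1\}}E[u]\geq\frac{\kappa R}{36}.
\end{equation}

\emph{Step 3: removing two layers.} The set $V\subset U$ joins $a$ to $\partial D$ inside a strip of width $o(R)$. For a suitable orientation
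of the $y$-axis, it thus contains a simple polygonal arc $\gamma$ which crosses $Q$ from bottom to top. Let $Q^+$ be the component of
$Q\setminus\gamma$ which contains the side $s=\epsilon R$. It does not meet the side $s=-\epsilon R$, and
$Q'\subset Q^+\setminus U$. We define $\phi:Q\to[0,1]$ by
$$
\phi=\begin{cases}
(1-g)_+&\text{on }Q^+\cap U,\\
\min\big(1,(N+1-g)_+\big)&\text{on }Q^+\setminus U,\\
0&\text{on }Q\setminus Q^+.
\end{cases}
$$
This function is Lipschitz, because it vanishes near $\gamma$ and equals $1-g\mathbf 1_U$ near $Q^+\cap\partial U$.
It vanishes on the two sides $s=\pm\epsilon R$. Where $0<\phi<1$, the function $u+\phi$ is locally equal to $u_p$ plus an
integer, so that $E[u+\phi]=0$. Where $\phi$ is $0$ or $1$, we have $E[u+\phi]=E[u]$ almost everywhere, by periodicity. Hence
$E[u+\phi]\leq E[u]$ on $Q$, and $E[u+\phi]=0$ on the set which appears in \eqref{gain}.

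We still have to cut $\phi$ off at the bottom and at the top. By \eqref{aver}, the lower third and the upper third of $Q$ each contain
a horizontal band of height one on which $\int(1+|\nabla u|^2)\leq C\epsilon R$. Let $\chi(y)$ be equal to $1$ between the two bands,
affine on each band, and equal to $0$ beyond them. The function $\tilde u=u+\min(\phi,\chi)$ is a compactly supported perturbation of $u$.
On the bands, its gradient is almost everywhere one of $\nabla u$, $\nabla u_p$ and $\nabla u+\nabla\chi$, so that
$E[\tilde u]\leq C(1+|\nabla u|^2)$ there. By minimality and \eqref{gain},
$$
0\leq\int_Q\big(E[\tilde u]-E[u]\big)\leq C\epsilon R-\frac{\kappa R}{36}.
$$
This is false if $\epsilon$ has been chosen small enough.
\end{proof}

\end{document}
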